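# Generalization Ability of Neural Networks on $\mathbb R$ beyond Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-layer ReLU network on $\mathbb R$, trained by plain gradient flow, when the regression function has Sobolev smoothness $\beta$ apart from finitely many jumps at unknown places. On this class no linear estimator, and hence no kernel regression, converges faster than $n^{-1/2}$. We first establish two inequalities along the flow: $a)$ a lower bound on the gradient, obtained by contracting the network towards a jump; $b)$ an upper bound on the growth of the output weights. We then show that: $i)$ with a suitable width and scale of initialization, the trained network achieves the minimax rate $n^{-2\beta/(2\beta+1)}$, up to logarithms, for every $\beta\in[1,2]$; $ii)$ in the neural tangent kernel (NTK) parametrization, networks of width $n^{7/4}\ll m\ll n^2$ converge polynomially faster than $n^{-1/2}$ when $\beta=2$, and so do networks of width $n\ll m\ll n^2$ when the pieces are affine; $iii)$ in all these cases the kernel of the network stays uniformly close to its initial value. Thus a network whose kernel is asymptotically frozen can still generalize better than every kernel method.

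*MSC2020:* Primary 62G08; secondary 68T07.

*Keywords:* Gradient flow, jump discontinuities, minimax rate, neural networks, neural tangent kernel.

## 1. Introduction

A common explanation for the success of neural networks is that they adapt their features to the data, while a kernel method must use features fixed in advance. Nonparametric regression gives this explanation a precise form. If the regression function has a jump, a good estimator needs a fine resolution at the jump and a coarse one elsewhere, and linear estimators cannot provide both [5]. Empirical risk minimizers over neural networks can, and they are nearly minimax optimal on such classes [8, 9, 18]. These results, however, concern the global solution of a non-convex problem. They do not say whether training finds it.

The neural tangent kernel (NTK) [10] does describe training. Lai, Xu, Chen and Lin [11] proved that the time-varying neural network kernel (NNK) of a two-layer ReLU network converges uniformly to the NTK as the width grows. They deduced that on $\mathbb R$ a sufficiently wide, early stopped network achieves the rate $n^{-2/3}$ over the RKHS of the NTK. This approach accounts for the algorithm, but it does so by reducing the network to a linear estimator, so it cannot show an advantage over kernels.

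In this paper we prove such an advantage for the trained network itself. We keep the one-dimensional setting and the algorithm of [11]: gradient flow on the square loss, applied to both layers at the same speed, with no penalty and no injected noise. Section 2 describes the network, Section 3 states the results on generalization, and Section 4 explains the mechanism.

### 1.1 Contributions

*• Gradient flow is minimax optimal on functions with jumps.* We show that a randomly initialized ReLU network of suitable width and scale attains, up to logarithms, the same rate as if the jumps were absent. For the smoothness considered in [11] this rate is $n^{-2/3}$, whereas every kernel regression slows down to $n^{-1/2}$. To our knowledge, this is the first proof that unmodified gradient flow on a ReLU network attains the minimax rate on a piecewise smooth class.

*• Over-parameterized networks outperform their NTK.* In the NTK parametrization we find a polynomial range of widths $m\gg n$ in which the network beats all linear estimators by a power of $n$. In particular it beats its own infinite-width limit.

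*• A nearly constant kernel does not determine generalization.* In both results the relative movement of the parameters and the uniform change of the NNK tend to zero. Our proof never compares the network with its linearization. It uses a gradient inequality that holds for any number of neurons and any pattern of signs.

### 1.2 Related works

The kernel analysis of [11] has been extended to deep networks and general domains [12], and to discrete gradient methods [22]. These works recover the rates of kernel regression. Separations from kernels are known for noisy gradient descent in teacher–student models [1, 19], and for high-dimensional or combinatorial problems [2, 4]. For univariate ReLU networks, [16] obtains a rate beyond kernels at stable minima, under the assumption that training reaches such a minimum with small loss.

The closest work is that of Marion and Berthier [14]. They show that a univariate network with sigmoid-like activation recovers a piecewise constant function from the population loss, when the inner layer is trained much more slowly than the outer one. The large initialization in our Theorem 3.2 creates a similar separation of time scales. We treat noisy samples, nonparametric pieces and over-parameterized networks, by a different argument. The effect of unbalanced layers on the motion of the knots was described in [21], and large hidden weights were used for univariate classification in [17].

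Our proof borrows two further ideas. One is to bound the gradient from below, independently of the width, by exhibiting a descent direction [23]. The other is the dilation identity of Pohozaev [15].

**Notation.** Let $x_i=i/n$ for $i\in[n]$. We write $\langle\varphi,\psi\rangle_n=\frac1n\sum_i\varphi(x_i)\psi(x_i)$, with norm $\|\cdot\|_n$, and regard vectors in $\mathbb R^n$ as functions on the design. The symbol $\|\cdot\|$ denotes the $L^2[0,1]$ norm of a function and the Euclidean norm of a parameter. Total variation is denoted by $\mathrm{TV}$. We put $L=\log n$ and $\nu=n/L$. The constants $c,C>0$ depend only on the numbers $R$ and $\sigma$ introduced below, and may change from line to line.

We observe
$$y_i=f_\star(x_i)+\varepsilon_i,\qquad i\in[n],$$
with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. The excess risk of $f$ is $\mathcal E(f)=\|f-f_\star\|^2$.

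## 2. The neural network and its gradient flow

We consider
$$f_\theta(x)=\sum_{r=1}^m a_r(w_rx+b_r)_+,\qquad \hat{\mathcal L}_n(f)=\tfrac12\|y-f\|_n^2 .$$
At initialization $a_r=0$, and the $(w_r,b_r)$ are independent and uniform on the circle of radius $\kappa$. Like the mirrored initialization of [11], this makes the initial function zero. Put
$$W=m\kappa^2=\|\theta(0)\|^2 .$$
Dividing the parameters by $\kappa$ gives a network with initialization of unit scale and output multiplier $\kappa^2$. Its gradient flow is the same curve, traversed in time $t/\kappa^2$. Hence **the NTK parametrization is the case $\kappa=m^{-1/4}$**.

Write $f=f_{\theta(t)}$ and $u=y-f$. A gradient flow is a locally absolutely continuous curve such that, for almost every $t$,
$$\dot a_r=\langle u,(w_rx+b_r)_+\rangle_n,\qquad \dot w_r=a_r\langle u,x\iota_r\rangle_n,\qquad \dot b_r=a_r\langle u,\iota_r\rangle_n. \tag{1}$$
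Here $\iota_r(x_i)$ is $1$ if $w_rx_i+b_r>0$, is $0$ if $w_rx_i+b_r<0$, and is any number in $[0,1]$ otherwise.

Let $G=\|\dot\theta\|$. An absolutely continuous function has derivative zero almost everywhere on its zero set, so the chain rule holds for every choice of $\iota_r$. This gives the standard identities (see [6] for the last one)
$$\frac{d}{dt}\hat{\mathcal L}_n(f)=-G^2,\qquad \frac12\frac{d}{dt}\|a\|^2=\langle u,f\rangle_n,\qquad w_r^2+b_r^2=\kappa^2+a_r^2. \tag{2}$$
In particular $|\langle u,f\rangle_n|\le G\|a\|$. Solutions exist locally [7], and globally by the first identity. Our results hold for every solution.

The NNK is $K_t(x,x')=W^{-1}\langle\nabla_\theta f(x),\nabla_\theta f(x')\rangle$. As $m\to\infty$, $K_0$ tends to a multiple of the arc-cosine kernel of degree one, which is the NTK of this network.

## 3. The generalization performance of neural networks on functions with jumps

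**Assumption 1.** For some $R\ge4$ and $\beta\in[1,2]$,
$$f_\star(x)=g(x)+\sum_{j=1}^J\big(p_j+q_j(x-\tau_j)\big)\mathbf 1\{x>\tau_j\},$$
where $J\ge0$, $\|g\|_{H^\beta[0,1]}\le R$, $1/R\le|p_j|\le R$, $|q_j|\le R$, and the points $0<\tau_1<\dots<\tau_J<1$ are at least $1/R$ apart. We write $\beta=\infty$ for the case in which $g$ is affine with $\|g\|_{H^2}\le R$. The class of these functions is denoted by $\mathcal F_\beta$.

The network is not told the number, the places or the sizes of the jumps.

### 3.1 Kernel methods generalize poorly

An estimator is linear if $\hat f(x)=\sum_ic_i(x)y_i$ for deterministic functions $c_i$. This includes kernel ridge regression and kernel gradient flow, for any kernel and any deterministic tuning. The following bound is classical [5, 8]; Appendix C gives a short proof for our class.

**Proposition 3.1.** For $n$ sufficiently large, every linear estimator satisfies $\sup_{f_\star\in\mathcal F_\beta}\mathbf E\,\mathcal E(\hat f)\ge cn^{-1/2}$, even when $\beta=\infty$.

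### 3.2 Neural networks trained by gradient flow achieve the minimax rate

**Theorem 3.2.** Suppose Assumption 1 holds with $\beta\in[1,2]$. Let
$$m=\lceil n^{1/(2\beta+1)}\rceil,\qquad \kappa^2=nL^{-22},\qquad t_\star=n^2m^{-3}L^{-33}.$$
For $n$ sufficiently large,
$$\mathcal E(f_{\theta(t_\star)})\le C\,n^{-\frac{2\beta}{2\beta+1}}\log^{24}n$$
holds with probability at least $1-3/n$ over the noise and the initialization.

The minimax rate is $n^{-2\beta/(2\beta+1)}$ already for $J=0$ [20], so the exponent is optimal. Clipping the output at a large constant turns this bound into one in expectation, comparable with Proposition 3.1.

### 3.3 Over-parameterized neural networks outperform their NTK

**Theorem 3.3.** Suppose Assumption 1 holds with $\beta\in[1,2]\cup\{\infty\}$. Fix $\gamma>0$, let $n\le m\le n^{2-\gamma}$ and $\kappa=m^{-1/4}$, and put
$$\rho_0=m^{-\frac{\beta}{2\beta+3}}+m^{\frac1{12}}n^{-\frac23},\qquad t_\star=\rho_0^{-2}L^{-16},$$
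where the first term is $m^{-1/2}$ if $\beta=\infty$. For $n$ sufficiently large,
$$\mathcal E(f_{\theta(t_\star)})\le C\rho_0\log^{11}n$$
holds with probability at least $1-3/n$.

This is polynomially smaller than $n^{-1/2}$ whenever $n^{1+3/(2\beta)+\gamma}\le m\le n^{2-\gamma}$. For $\beta=2$, the width $m=n^{56/31}$ gives the rate $n^{-16/31}$. For piecewise affine functions, $m=n^{8/7}$ gives $n^{-4/7}$.

By the usual measures, these networks are trained lazily [3].

**Proposition 3.4.** On the events of Theorems 3.2 and 3.3,
$$\sup_{t\le t_\star}\Big(\frac{\|\theta(t)-\theta(0)\|}{\|\theta(0)\|}+\sup_{x,x'\in[0,1]}|K_t(x,x')-K_0(x,x')|\Big)\le C\log^{-3/2}n .$$

There is no conflict with [11], where the width is taken large after $n$ has been fixed. When $m$ and $n$ grow together, uniform convergence of the NNK no longer implies that the network has the risk of a kernel regression.

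## 4. Why gradient flow finds the jumps

A network with excess risk $\lambda$ must bend sharply within distance $O(\lambda)$ of each jump. Contracting it towards the jump reduces the local error at a rate proportional to that error. This produces a descent direction however the neurons are arranged. The difficulty is to follow the descent for long enough without fitting the noise and without displacing the knots needed for the smooth part. We do so by bounding the output weights.

We use a target level $\rho$ and two resolutions $h<\ell$. Put
$$B^2=\frac{W\ell^3}{L^5},\quad Q=\frac{L^2}{\rho},\quad V=W\ell^2,\quad V_0=W\ell^{3/2},\quad H=(Vh)^{1/3},$$
$$\delta=\ell^{2\beta}+\min\{m/\nu,\ V_0^{2/5}\nu^{-4/5}\},$$
with $\ell^{\infty}=0$. Theorems 3.2 and 3.3 are special cases of the next result.

**Theorem 4.1.** Suppose that Assumption 1 holds and that

- (C1) $\max\{\rho,\ L^2/m,\ LW^{-1/3},\ \nu^{-1/2}\}\le h\le\ell L^{-3}$ and $\ell\le1/L$;
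- (C2) $L^3\delta\le\rho$ and $V_0\le n$;
- (C3) $\min\{Q,Q^2/\kappa^2\}\le B^2$ and $W(h/Q^2)^{2/3}\le B^2$;
- (C4) $VH\min\{H^2,m\ell\}\le\nu/L$.

Let $t_\star=B^2L^3/\rho$. For $n$ sufficiently large, with probability at least $1-3/n$,
$$\mathcal E(f_{\theta(t_\star)})\le C\rho\qquad\text{and}\qquad\sup_{t\le t_\star}\|\theta(t)-\theta(0)\|^2\le W\ell^3 .$$

Let $\Delta(\varphi)=\hat{\mathcal L}_n(\varphi)-\hat{\mathcal L}_n(f_\star)$ and $\Delta=\Delta(f)$. For $s\in\{h,\ell\}$, call $\theta$ *$s$-lazy* if $\|\theta-\theta(0)\|^2\le c_0Ws^3$, where $c_0\le1$ is a small absolute constant.

The next three propositions hold under the hypotheses of Theorem 4.1, at almost every time, on an event of probability at least $1-3/n$ defined in Appendix A. They are proved in Appendix B. The constant $C_1\ge1$ is fixed by the first of them.

**Proposition 4.2 (First stage).** Let $B_0=(Wh^3)^{-1/2}$. If $\theta$ is $h$-lazy and $\Delta\ge C_1h$, then
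$$\Delta\le CG(B_0+\|a\|)\qquad\text{and}\qquad\langle u,f\rangle_n\le CGB_0 .$$

**Proposition 4.3 (Gradient inequality).** If $\theta$ is $\ell$-lazy and $\rho\le\Delta\le C_1h$, then
$$\Delta\le CG(B+\|a\|).$$

**Proposition 4.4 (Growth of the output weights).** If $\theta$ is $\ell$-lazy and $\rho\le\Delta\le C_1h$, then
$$\langle u,f\rangle_n\le C(GB+\Delta/L).$$

*Proof of Theorem 4.1.* Consider a time interval on which $\rho\le\Delta\le C$ and, for some number $b>0$,
$$\Delta\le CG(b+\|a\|),\qquad\langle u,f\rangle_n\le C(Gb+\Delta/L).$$
Suppose that $\|a\|\le CbL$ at its start. Put $Y=(b^2+\|a\|^2)^{1/2}$ and $v=-\log\Delta$. By (2), $\dot v=G^2/\Delta$, so $G\le CY\dot v$ and $\Delta\le CY^2\dot v$. Therefore
$$\dot Y=\langle u,f\rangle_n/Y\le C(b+Y/L)\dot v .$$
Since $\rho\ge1/n$, the total increase of $v$ is at most $2L$. Grönwall's inequality gives $Y\le CbL$. Consequently, on this interval,
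$$\|a\|\le CbL,\qquad\int G\,dt\le CbL^2,\qquad\frac{d}{dt}\frac1\Delta=\frac{G^2}{\Delta^2}\ge\frac{c}{b^2L^2}. \tag{3}$$

At time zero $\Delta\le C$, by (6) below. Let $t_1\le t_2$ be the first times at which $\Delta\le C_1h$ and $\Delta\le\rho$, respectively.

Before $t_1$, and as long as $\theta$ is $h$-lazy, Proposition 4.2 gives (3) with $b=B_0$. The squared length of the path is then at most $CB_0^2L^4\le CWh^3/L^2$, by (C1). So $\theta$ stays $h$-lazy up to $t_1$, and $t_1\le CB_0^2L^2/h$.

Note that $B_0\le1\le B$. Between $t_1$ and $t_2$, and as long as $\theta$ is $\ell$-lazy, Propositions 4.3 and 4.4 give (3) with $b=B$. The squared length of the whole path is at most $CB^2L^4=CW\ell^3/L$. So $\theta$ stays $\ell$-lazy up to $t_2$, and $t_2\le CB^2L^2/\rho\le t_\star$.

After $t_2$, Lemma A.2 gives $\Delta\ge-C\delta$ as long as $\theta$ is $\ell$-lazy. Hence $\int_{t_2}^tG^2\le C\rho$, and the further length of the path up to $t_\star$ is at most $C(\rho t_\star)^{1/2}=CBL^{3/2}$. Thus $\theta$ is $\ell$-lazy on all of $[0,t_\star]$. Since $\Delta\le\rho$ at time $t_\star$, Lemma A.2 gives $\mathcal E(f_{\theta(t_\star)})\le C\rho$. ∎

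## 5. Discussion and conclusion

We have shown that gradient flow on a ReLU network on $\mathbb R$ resolves the jumps of the regression function from noisy data while keeping its fit to the smooth part. With a suitable width and scale it is minimax optimal up to logarithms. With the NTK scaling and a polynomial over-parameterization it still improves on every linear estimator, although its kernel is asymptotically constant.

The results have several limits. Theorem 3.2 uses $m\ll n$ and a large initialization. Theorem 3.3 covers $m\gg n$, but its rate is not minimax, and we do not know whether it is sharp. The statements are asymptotic, and we have not optimized the powers of $\log n$. The proofs use an equispaced design, an output layer initialized at zero, and jumps bounded away from zero. It would be interesting to remove these conditions and to treat discontinuities along hypersurfaces in $\mathbb R^d$.

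## Appendix A. Technical lemmas

In Appendices A and B we assume (C1)–(C4) and take $n$ large. The conditions imply
$$B,H,m\ell\ge1,\qquad V_0\ge1/\ell,\qquad\delta\ge1/\nu,\qquad VH\le n/L^2. \tag{4}$$

**Elementary facts.** For $\varphi$ of bounded variation, $|\langle\varphi,1\rangle_n-\int_0^1\varphi|\le\mathrm{TV}(\varphi)/n$. We call this the quadrature bound.

Let $\varphi$ be continuous and piecewise affine on an interval $I$, with $\mathrm{TV}(\varphi')\le v$. Then $\varphi$ differs from an affine function by a remainder whose supremum and variation are at most $|I|v$. Hence
$$\sup_I|\varphi|+|I|\sup_I|\varphi'|\le C\big(|I|^{-1/2}\|\varphi\mathbf 1_I\|+|I|v\big). \tag{5}$$
The same holds with $\|\cdot\|_n$ in place of $\|\cdot\|$ if $|I|\ge3/n$.

An *$s$-mesh* is a set of nodes in $[0,1]$, including $0$ and $1$, with consecutive gaps in $[s,6s]$. For $s\ge1/n$, the linear interpolant $\bar g$ of $g$ on such a mesh satisfies
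$$\|\bar g\|_{H^1}\le C,\qquad\mathrm{TV}(\bar g')\le C/s,\qquad\|g-\bar g\|^2+\|g-\bar g\|_n^2\le Cs^{2\beta}.$$
For $\beta=1,2$ the last bound follows from $\sup_I|g-\bar g|\le Cs^{\beta-1/2}\|g^{(\beta)}\mathbf 1_I\|$ on each gap $I$. The intermediate cases follow by interpolation of the linear map $g\mapsto g-\bar g$. Let $f_0$ be obtained from $f_\star$ by replacing $g$ with its interpolant on a fixed $\ell$-mesh.

**The event.** We work on the event where the following two statements hold.

- (E1) Every arc of angle $s\in[h/6,2\pi]$ contains between $cms$ and $Cms$ of the initial directions.
- (E2) $|\langle\varepsilon,\varphi\rangle_n|\le C\nu^{-1/2}\|\varphi\|_n$ for $\varphi=f_\star-f_0$, and for every $\varphi$ that is affine on an interval and zero elsewhere.

For (E1), apply Chernoff's bound to $O(1/h)$ arcs of angle about $h/24$, using $mh\ge L^2$. For (E2), apply the $\chi^2$ tail bound to at most $n^2+1$ subspaces of dimension at most two. The total failure probability is at most $3/n$.

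By (E2), $\max_i|\varepsilon_i|\le C\sqrt L$. Summation by parts also gives, for every interval with $|I|\ge1/n$,
$$|\langle\varepsilon,\varphi\mathbf 1_I\rangle_n|\le C(|I|/\nu)^{1/2}\big(\sup_I|\varphi|+\mathrm{TV}_I(\varphi)\big). \tag{6}$$

**Knots.** Neuron $r$ has a *knot* at $\xi_r=-b_r/w_r$ if this point lies in $(0,1)$. Sums over $r$ below run over these neurons. By (2) they satisfy $2w_r^2\ge\kappa^2+a_r^2$. Put $k_r=a_r|w_r|$, so that $f''$ is the sum of point masses $k_r$ at $\xi_r$. Let $\mu$ be the measure with masses $|k_r|$ at $\xi_r$. Define
$$\Phi(\xi)=\langle u,(x-\xi)_+\rangle_n,\qquad\Psi(\xi)=\langle u,\mathbf 1\{x>\xi\}\rangle_n .$$
If $\varphi$ is left-continuous and piecewise affine, and $[\cdot]_\xi$ denotes the jump at $\xi$, then
$$\langle u,\varphi\rangle_n=\varphi(0+)\langle u,1\rangle_n+\varphi'(0+)\langle u,x\rangle_n+\sum_{\xi\in(0,1)}\big([\varphi']_\xi\Phi(\xi)+[\varphi]_\xi\Psi(\xi)\big). \tag{7}$$
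Let $\Psi_r=\langle u,\iota_r\rangle_n$ if $w_r>0$, and $\Psi_r=\langle u,1-\iota_r\rangle_n$ if $w_r<0$. Then $\Psi_r=\Psi(\xi_r)$ unless $\xi_r$ is a design point $x_i$, in which case they differ by at most $|u_i|/n$.

**Lemma A.1.** Let $\theta$ be $s$-lazy, with $s\in\{h,\ell\}$.

$i)$ Each subinterval of $[0,1]$ of length $s$ contains the knots of between $cms$ and $Cms$ neurons.

$ii)$ $|\langle u,1\rangle_n|+|\langle u,x\rangle_n|\le CG/\sqrt W$.

$iii)$ $\sum_rw_r^2\Phi(\xi_r)^2+\sum_ra_r^2\Psi_r^2\le CG^2$.

$iv)$ There is an $s$-mesh such that every continuous piecewise affine $\varphi$ on this mesh satisfies
$$|\langle u,\varphi\rangle_n|+\sum_\xi|[\varphi']_\xi\Phi(\xi)|\le\frac{CG\|\varphi\|_{H^1}}{s\sqrt W}.$$

*Proof.* $i)$ A neuron whose direction has turned by more than $s/10$ has moved by at least $c\kappa s$. There are therefore at most $Cc_0ms$ such neurons. An interval of length $s$ corresponds to two opposite arcs of angle between $s/2$ and $s$. Apply (E1) to their middle thirds and to their $s/10$-neighbourhoods, and take $c_0$ small.

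$ii)$ In the same way, at least $cm$ neurons have directions within angle $1/10$ of $(0,1)$, and at least $cm$ within angle $1/10$ of $(1,1)$. They are active on all of $[0,1]$, so $\dot a_r=w_r\langle u,x\rangle_n+b_r\langle u,1\rangle_n$. Since $w_r^2+b_r^2\ge\kappa^2$, summing $\dot a_r^2$ over the two groups proves the claim.

$iii)$ By (1),
$$\dot a_r=|w_r|\big(\Phi(\xi_r)-\mathbf 1\{w_r<0\}\langle u,x-\xi_r\rangle_n\big),\qquad\dot b_r=\pm a_r\big(\Psi_r-\mathbf 1\{w_r<0\}\langle u,1\rangle_n\big).$$
Now use $ii)$ and $\sum_r(w_r^2+a_r^2)\le3W$.

$iv)$ Divide $[0,1]$ into an odd number of equal cells of length in $[s,2s]$. In each even-numbered cell choose a knot minimizing $|\Phi|$. Together with $0$ and $1$, these knots form an $s$-mesh. By $i)$ and $iii)$, the sum of $\Phi^2$ over its inner nodes is at most $CG^2/(Ws)$. The sum of the squared slopes of $\varphi$ is at most $\|\varphi'\|^2/s$. Conclude by (7), $ii)$ and the Cauchy–Schwarz inequality. ∎

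Suppose now that $\theta$ is $\ell$-lazy, so that $\|a\|^2\le W\ell^3$. For an interval with $|I|\le\ell$, part $i)$ and (2) give $\sum_{\xi_r\in I}w_r^2\le CW\ell$. The Cauchy–Schwarz inequality and part $iii)$ then yield
$$\mu([0,1])\le CV_0,\qquad\mu(I)\le CV, \tag{8}$$
$$\int|\Phi|\,d\mu\le CG\|a\|,\qquad\int\Phi^2d\mu\le CG^2,\qquad\max_r|\Phi(\xi_r)|\le CG/\kappa, \tag{9}$$
$$\sum_r|k_r\Psi_r|\le CG\sqrt W,\qquad\sum_{\xi_r\in I}|k_r\Psi_r|\le CG\sqrt{W\ell}. \tag{10}$$
From now on, $\bar g$ is the interpolant of $g$ on the $\ell$-mesh of part $iv)$, and $\bar f=f_\star-g+\bar g$. For $\varphi=\bar g$, the bound in part $iv)$ is at most $CG\le CGB$.

Call $\varphi$ *regular* if $[0,1]$ splits into at most $C$ intervals, on each of which $\varphi$ is continuous and piecewise affine with at most $Cm$ pieces and $\mathrm{TV}(\varphi')\le CV_0$. By (4) and (8), the functions $f$, $f_0$ and $\bar f$ are regular. The first bound below is of the kind used in [13].

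**Lemma A.2.** Every regular $\varphi$ satisfies $|\langle\varepsilon,\varphi\rangle_n|\le C\sqrt\delta\,(\|\varphi\|_n+\sqrt\delta)$. If $\theta$ is $\ell$-lazy and $e=f_\star-f$, then
$$\Delta(\bar f)\le C\delta,\qquad\Delta\ge c\,(\|e\|_n^2+\|e\|^2)-C\delta .$$

*Proof.* Applying (E2) on each affine piece gives $|\langle\varepsilon,\varphi\rangle_n|\le C(m/\nu)^{1/2}\|\varphi\|_n$.

Alternatively, cut the intervals in the definition of regularity along the grid of spacing $1/N$, where $N=\lceil(V_0^2\nu)^{1/5}\rceil\le n$. On each cell write $\varphi$ as an affine function plus a remainder. Apply (E2) to the former and (6) to the latter. Summing over the cells gives
$$|\langle\varepsilon,\varphi\rangle_n|\le C\nu^{-1/2}\big(\sqrt N\|\varphi\|_n+V_0N^{-3/2}\big)\le C\sqrt{N/\nu}\,\big(\|\varphi\|_n+\sqrt{N/\nu}\big).$$
The better of the two bounds proves the first claim.

For $\varphi\in\{f,\bar f\}$ we have $\Delta(\varphi)=\frac12\|f_\star-\varphi\|_n^2+\langle\varepsilon,f_\star-\varphi\rangle_n$. Write $f_\star-\varphi=(f_\star-f_0)+(f_0-\varphi)$. By (E2) and the first claim,
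$$\tfrac14\|f_\star-\varphi\|_n^2-C\delta\le\Delta(\varphi)\le\|f_\star-\varphi\|_n^2+C\delta .$$
It remains to compare $\|e\|$ with $\|e\|_n$. Cut each interval between jumps into cells of length in $[3/n,6/n]$, and apply (5) to $f_0-f$. This gives $\|f_0-f\|^2\le C(\|f_0-f\|_n^2+V_0^2/n^3)$, and $V_0^2/n^3\le1/n\le\delta$. ∎

## Appendix B. Proof of Section 4

We repeatedly use the convexity inequality
$$\langle u,\varphi-f\rangle_n\ge\Delta-\Delta(\varphi). \tag{11}$$

### B.1 Proof of Proposition 4.2

Let $\varphi$ be the linear interpolant of $f_\star$ on the $h$-mesh of Lemma A.1. Then $\|\varphi\|_{H^1}^2\le C/h$, so $|\langle u,\varphi\rangle_n|\le CGB_0$. Moreover $\|\varphi-f_\star\|_n^2\le Ch$, and $\varphi-f_\star$ has supremum and variation at most $C$. By (6) and (C1), $\Delta(\varphi)\le C_1h/2$ for a suitable $C_1\ge1$.

If $\Delta\ge C_1h$, then (11) gives
$$\Delta/2+\langle u,f\rangle_n\le CGB_0 .$$
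Both claims follow, since $|\langle u,f\rangle_n|\le G\|a\|$. ∎

### B.2 Proof of Proposition 4.3

Write $\lambda=\Delta$, $\Gamma=G(B+\|a\|)$ and $e=f_\star-f$. We must show that $\Gamma\ge c\lambda$. By Lemma A.2, $\|e\|^2+\|e\|_n^2\le C\lambda$. By (C1), $\lambda\sqrt{W\ell}\le B$. So (9) and (10) give
$$\sum_{\xi_r\in I}|k_r|\big(|\Phi(\xi_r)|+\lambda|\Psi_r|\big)\le C\Gamma\qquad\text{whenever }|I|\le\ell. \tag{12}$$
Below, $e'$ and $f_\star'$ denote derivatives away from the jumps, and all $o(\lambda)$ terms are uniform as $n\to\infty$.

*Step 1: there are knots near each jump.* Let $I_j=[\tau_j-C_2\lambda,\tau_j+C_2\lambda]$. Since $|p_j|\ge1/R$, the $L^2(I_j)$ distance from $f_\star$ to the affine functions is at least $c|I_j|^{1/2}$. The network is uniformly within $|I_j|\mu(I_j)$ of an affine function on $I_j$. Hence
$$c|I_j|^{1/2}\le C\sqrt\lambda+|I_j|^{3/2}\mu(I_j).$$
Fixing $C_2$ large gives $\mu(I_j)\ge c/\lambda$. In particular $V\lambda\ge c$ if $J\ge1$. By (12), some neuron $r_j$, with knot $\eta_j\in I_j$, satisfies
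$$|\Phi(\eta_j)|+\lambda|\Psi_{r_j}|\le C\lambda\Gamma. \tag{13}$$

Let $M$ be a large integer, to be fixed in Step 3. Constants depending on it are written $C_M$. Consider the window $|x-\tau_j|\le2^MC_2\lambda$, whose length is less than $\ell$. On it, $\int f^2\le C_M\lambda$ and $\mathrm{TV}(f')\le CV$.

Applying (5) on subintervals of length $c(\lambda/V^2)^{1/3}$ gives $|f|\le C_M(V\lambda)^{1/3}$. Applying it on the whole window gives $|f'|\le C_MV$. Integration by parts then bounds $\int f'^2$. Thus, on the window,
$$\sup|e|\le C_M(V\lambda)^{1/3}\le C_MH,\qquad\int e'^2\le C_MHV. \tag{14}$$
By (4), every knot in the window satisfies
$$|\Psi_r-\Psi(\xi_r)|\le C_M(H+\sqrt L)/n\le C_M/(VL). \tag{15}$$

*Step 2: either the gradient is large, or a fixed share of the error lies at a jump.* Move each jump of $\bar f$ to the knot $\eta_j$, and put
$$\tilde f=\bar g+\sum_j\big(p_j+q_j(x-\tau_j)\big)\mathbf 1\{x>\eta_j\}.$$
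By Lemma A.1 $iv)$, (7), (13) and (15), $|\langle u,\tilde f\rangle_n|\le C\Gamma+o(\lambda)$. Also $|\langle u,f\rangle_n|\le\Gamma$. The function $\bar f-\tilde f$ is bounded, is affine on a subinterval of each $I_j$, and vanishes elsewhere. Using (11) with $\varphi=\bar f$, and then (E2), we obtain
$$\lambda-C\delta\le C\Gamma+o(\lambda)+C\sqrt\lambda\sum_j\big(\|e\mathbf 1_{I_j}\|_n+\nu^{-1/2}\big).$$
Here $1/\nu\le\delta=o(\lambda)$. By (14) and $V\lambda\ge c$, we have $\mathrm{TV}(e^2\mathbf 1_{I_j})\le C\lambda HV$. So the quadrature bound gives $\|e\mathbf 1_{I_j}\|_n^2=\int_{I_j}e^2+o(\lambda)$.

It follows that either $\Gamma\ge c\lambda$, and we are done, or
$$\int_{I_j}e^2\ge c_1\lambda\qquad\text{for some }j, \tag{16}$$
where $c_1>0$ does not depend on $M$. Fix such a $j$, drop it from $\tau_j$ and $\eta_j$, and put $z=x-\tau$.

*Step 3: contraction towards the jump reduces the error.* Among the radii $d=2^iC_2\lambda$, $0\le i<M$, there is one for which
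$$A:=\int_{d\le|z|\le2d}e^2\le C\lambda/M .$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|z|\le d$ and to $0$ for $|z|\ge2d$, with $|\chi'|\le C/d$ and $|\chi''|\le C/d^2$. Define
$$S=\sum_r\chi(\xi_r)k_r,\qquad\psi(x)=\sum_r\chi(\xi_r)k_r\mathbf 1\{x>\xi_r\}-S\,\mathbf 1\{x>\eta\}.$$
This step function vanishes for $|z|>2d$ and has at most $Cm\ell$ pieces. Its supremum and variation are at most $CV$.

We have $f'=f_\star'-e'$ almost everywhere, and $\chi'$ vanishes near $\tau$. Two integrations by parts give
$$\sum_{\xi_r<x}\chi(\xi_r)k_r=-\chi e'+\chi'e+\chi f_\star'-\int_0^x(\chi''e+\chi'f_\star').$$
The last integral is at most $C(d^{-3/2}\sqrt A+d^{-1/2})$ in absolute value, and equals $-S$ at $x=1$. Consequently $|S|\le C/\lambda$, and
$$\psi=-\chi e'+\zeta,\qquad\|\zeta\|\le C(\sqrt A/d+1). \tag{17}$$
The function $ze^2$ is continuous at $\tau$, so
$$-\int z\chi ee'=\frac12\int(z\chi)'e^2\ge\frac12\int_{I_j}e^2-CA .$$
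Also $|\int ez\zeta|\le C\sqrt\lambda\,(\sqrt A+d)$. Together with (16), this shows that
$$\int ez\psi\ge\frac{c_1\lambda}{2}-\frac{C\lambda}{\sqrt M}-o(\lambda)\ge\frac{c_1\lambda}{4}, \tag{18}$$
once $M$ is fixed large enough. From now on we absorb $C_M$ into $C$.

*Step 4: the gain survives sampling and noise.* By (14) and (17), $\|\psi\|^2\le CHV$. The quadrature bound and $V\le n$ give the same for $\|\psi\|_n^2$. Since $ze$ is absolutely continuous on the window,
$$\mathrm{TV}(ez\psi)\le\sup_{|z|\le2d}|ze|\cdot\mathrm{TV}(\psi)+\int|(ze)'\psi|\le C\lambda HV .$$
Hence $\langle e,z\psi\rangle_n=\int ez\psi+o(\lambda)$, by (4).

For the noise, (6) gives $|\langle\varepsilon,z\psi\rangle_n|\le C\lambda(V^2\lambda/\nu)^{1/2}$. Applying (E2) piece by piece gives the alternative bound $C\lambda(m\ell HV/\nu)^{1/2}$. Since $V^2\lambda\le CVH^3$, condition (C4) makes one of the two $o(\lambda)$. So (18) yields
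$$\langle u,z\psi\rangle_n\ge c_1\lambda/8 .$$

On the other hand, (7) gives
$$\langle u,z\psi\rangle_n=\sum_r\chi(\xi_r)k_r\big(\Phi(\xi_r)+(\xi_r-\tau)\Psi(\xi_r)\big)-S\big(\Phi(\eta)+(\eta-\tau)\Psi(\eta)\big).$$
By (12), (13), (15) and $|S|\le C/\lambda$, this is at most $C\Gamma+o(\lambda)$. Therefore $\Gamma\ge c\lambda$. ∎

### B.3 Proof of Proposition 4.4

We construct a random function $\varphi$ that fits $f_\star$ nearly as well as $f$ does, but has small inner product with the residual. Again write $\lambda=\Delta$, and put $d=(\lambda/Q^2)^{1/3}$. Since $\lambda\ge\rho\ge L^4/n$,
$$L^{8/3}/n\le d\le\lambda L^{-4/3},\qquad Qd\ge1. \tag{19}$$

Let $\omega$ be uniform on $(0,Q)$, and define
$$\alpha_j=\sup\{x\le\tau_j:\mu([x,\tau_j])>\omega\},\qquad\alpha_j'=\inf\{x>\tau_j:\mu((\tau_j,x])>\omega\},$$
with the values $0$ and $1$, respectively, when the sets are empty. Let $\Omega=\bigcup_j(\alpha_j,\alpha_j')$. This set has three properties.

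- $\mu(\Omega)\le2JQ$.
- Every $\tau_j$ lies in $\Omega$ or is an endpoint of one of its components.
- A given point $\xi\in(0,1)$ is such an endpoint with probability at most $2J\mu(\{\xi\})/Q$.

Call a component *long* if its length is at least $d$, and *short* otherwise. Let $\varphi$ be the left-continuous version of the function equal to $f$ on the long components, to $0$ on the short ones, and to $\bar f$ outside $\Omega$.

*The term $\langle u,f-\varphi\rangle_n$.* The product $(\bar f-f)(f-\varphi)$ is non-positive outside $\Omega$, zero on the long components, and at most $\bar f^2/4\le C$ on the short ones. Hence $\langle\bar f-f,f-\varphi\rangle_n\le Cd$.

The function $f-\varphi$ is regular, and $\|f-\varphi\|_n^2\le C\lambda$. Writing $u=(\bar f-f)+(f_\star-\bar f)+\varepsilon$, we obtain from Lemma A.2, (C2) and (19) that
$$\langle u,f-\varphi\rangle_n\le C(d+\sqrt{\delta\lambda})\le C\lambda/L. \tag{20}$$

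*The term $\langle u,\varphi\rangle_n$.* On a subinterval of length $d$ of a long component, $\int f^2\le C\lambda=CQ^2d^3$. So (5) gives $|f|\le CQd$ and $|f'|\le CQ$ on the long components. Also $|\bar f|\le CQd$ and $|\bar f'|\le C\ell^{-1/2}\le CQ$. Therefore $|\varphi|\le CQd$ and $|\varphi'|\le CQ$ everywhere. We bound the contributions to (7), averaged over $\omega$.

1. The affine part contributes at most $CGQ/\sqrt W$, by Lemma A.1 $ii)$. This is at most $CGB$, because by (C3) either $Q\le B^2\le W$ or $Q/\kappa\le B$.

2. The changes of slope of $\bar g$ outside $\Omega$ contribute at most $CGB$, by Lemma A.1 $iv)$.

3. The knots inside $\Omega$ contribute at most $\int_\Omega|\Phi|\,d\mu$. By (9) and (C3), this is at most $CG\min\{\sqrt Q,Q/\kappa\}\le CGB$.

4. The changes of slope at the endpoints contribute at most $CQ\,\mathbf E\sum_\xi|\Phi(\xi)|$, where the sum is over the at most $2J$ endpoints in $(0,1)$. By the third property of $\Omega$ and (9), $\mathbf E\sum_\xi\Phi(\xi)^2\le CG^2/Q$, and almost surely each $|\Phi(\xi)|\le CG/\kappa$. So this contribution is again at most $CG\min\{\sqrt Q,Q/\kappa\}\le CGB$.

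5. The jumps at the endpoints contribute at most
$$CQd\;\mathbf E\sum_\xi|\Psi(\xi)|\le Cd\sum_r|k_r\Psi_r|+\frac{CQd}{n}\max_i|u_i| .$$
The first term is at most $CGd\sqrt W\le CGB$, by (10) and (C3). For the second, $\max_i|u_i|\le\sqrt n\,\|f_\star-f\|_n+C\sqrt L\le C\sqrt{n\lambda}$. So it is at most $C\lambda/\sqrt{nd}\le C\lambda/L$, by (19).

Thus $\mathbf E\langle u,\varphi\rangle_n\le C(GB+\lambda/L)$. Adding (20) completes the proof. ∎

## Appendix C. Proof of Section 3

*Proof of Proposition 3.1.* The risk of a linear estimator is convex in $f_\star$, and $\mathcal F_\beta$ contains $\pm\mathbf 1\{x>\tau\}$ for $\tau\in[1/4,3/4]$. So the supremum is at least the risk at $\frac12\mathbf 1_I$, for any interval $I=(\tau,\tau']\subset[1/4,3/4]$.

Divide $(1/4,3/4]$ into $N=\lceil\sqrt n\rceil$ equal such intervals, and write $|I|^{-1}\int_I\hat f=\sum_ic_{I,i}y_i$. If $\sum_{x_i\in I}c_{I,i}\le1/2$ for some $I$, then the integrated squared bias at $\frac12\mathbf 1_I$ is at least $|I|/16$. Otherwise each of these $N$ averages has variance at least $c/(n|I|)$, and the integrated variance is at least $cN/n$. Both bounds are of order $n^{-1/2}$. ∎

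*Proof of Theorem 3.2.* We apply Theorem 4.1 with
$$h=L^2/m,\qquad\ell=L^5/m,\qquad\rho=L^{24}m/n .$$
Then $Q=L^{-22}n/m$, $W=Qm^2$, $B^2=QL^{10}/m$ and $V=QL^{10}$, and $t_\star$ has the stated value. Note that $n^{1/5}\le m\le2n^{1/3}$.

For (C1), the quantities $\rho/h$, $1/(Wh^3)$ and $1/(\nu h^2)$ are all $m^2/n$ times a power of $L$, so they tend to zero.

For (C2), $m^{2\beta+1}\ge n$ gives $\delta\le2L^{20}m/n$, and $V_0\le n/\sqrt m$.

For (C3), $Q^2/\kappa^2=Q/m\le B^2$. The ratio $W(h/Q^2)^{2/3}/B^2$ is $(m^{11}/n^4)^{1/3}$ times a power of $L$, so it tends to zero.

For (C4), $m\ell VH=L^{-31/3}n^{4/3}m^{-5/3}\le nL^{-2}$. ∎

*Proof of Theorem 3.3.* Here $W=\sqrt m\in[n^{1/2},n^{1-\gamma/2}]$ and
$$\rho_0=W^{-2\beta/(2\beta+3)}+(W/n^4)^{1/6}\in[W^{-1},2W^{-2/5}].$$
We apply Theorem 4.1 with
$$h=LW^{-1/3},\qquad\ell=(W\rho_0)^{-1/3}/L,\qquad\rho=L^{11}\rho_0 .$$
Then $B^2=L^{-8}/\rho_0$ and $Q=L^{-9}/\rho_0$, and $t_\star$ has the stated value. Condition (C1) follows from the bounds on $W$ and $\rho_0$.

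For (C2), we have $\ell^{2\beta}\le\rho_0$ and $V_0\le(W/\rho_0)^{1/2}\le n$. Moreover
$$V_0^{2/5}\nu^{-4/5}\le L(W/n^4)^{1/5}\rho_0^{-1/5}\le L\rho_0 .$$

For (C3), $Q\le B^2$. The ratio $W(h/Q^2)^{2/3}/B^2$ is $W^{7/9}\rho_0^{7/3}\le CW^{-7/45}$ times a power of $L$, so it tends to zero.

For (C4),
$$VH^3=V^2h\le W^{1/3}\rho_0^{-4/3}\le W^{1/9}n^{8/9}\le n^{1-\gamma/18}.\qquad∎$$

*Proof of Proposition 3.4.* Theorem 4.1 gives $\|\theta(t)-\theta(0)\|\le\ell^{3/2}\sqrt W$, with $\ell\le1/L$. Since $a(0)=0$, every $x\in[0,1]$ satisfies
$$\|\nabla_\theta f_{\theta(t)}(x)-\nabla_\theta f_{\theta(0)}(x)\|\le\sqrt2\,\|\theta(t)-\theta(0)\|,\qquad\|\nabla_\theta f_{\theta(0)}(x)\|\le\sqrt{2W}.$$
Hence $|K_t(x,x')-K_0(x,x')|\le C\ell^{3/2}$. ∎
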